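# Opinion Dynamics with Undetectable Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Jalan and Papachristou introduced a game in which any subset of the users of a network misreport their intrinsic opinions to the Friedkin–Johnsen dynamics. They measure the damage by the Price of Misreporting (PoM) and propose a hypothesis test for detecting manipulation. We study how much damage can escape the best possible test. We assume a common susceptibility and i.i.d. Gaussian opinions whose mean and variance the platform knows.

Our main result is a family of connected, bounded-degree, weighted networks on which manipulation can be *perfectly undetectable*, provided that the strategic set may depend on the opinions. With high probability, at least $cn$ of the $n$ users tell their Nash equilibrium lies and the PoM is at least $1+c$, for a small absolute constant $c>0$. Yet the observed opinions have exactly the honest distribution.

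We complement this with a variance test for networks whose weighted degrees are bounded below. Up to an arbitrarily small constant error probability, a manipulation that passes this test has PoM $O(1)$, and it has PoM $1+O(n^{-1/2})$ if the strategic set is independent of the opinions. No test improves the latter rate, even on unweighted tori.

## 1 Introduction

A platform that wants to limit the manipulation of opinions must first notice it. Since it sees only what its users express, it has to look for statistical differences between a manipulated population and an honest one.

Jalan and Papachristou [11] study this problem in the Friedkin–Johnsen (FJ) model [7]. Their strategic users act on fictitious intrinsic opinions, each chosen to minimize the user's own cost. They characterize the equilibria, propose a $t$-test for detecting manipulation, and evaluate the test experimentally. They do not prove a guarantee on its power.

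There is reason to hope for a strong guarantee. A strategic user in this game makes no attempt to hide, and her lie is completely determined by a first-order condition. Moreover, as we show, any fixed set of such users inflates the variance of the reports. This leads to our research question.

> ***(RQ)** How much harm can equilibrium misreporting do while **no test** is able to detect it?*

The network is an undirected graph on $[n]$ with weights $w_{ij}\ge0$. All agents have the same susceptibility $\alpha\in(0,1)$. Agent $i$ has intrinsic opinion $s_i$, and at expressed opinions $x$ she pays

$$c_i(x)=(1-\alpha)\sum_j w_{ij}(x_i-x_j)^2+\alpha(x_i-s_i)^2 .$$

The honest FJ equilibrium is a linear function $z=Bs$ of the intrinsic opinions. Each member of a strategic set $S$ reports some $s_i'$ so as to minimize $c_i(z')$, where $z'=Bs'$ and $s'_j=s_j$ for $j\notin S$. With $C=\sum_i c_i$, the Price of Misreporting at the Nash equilibrium is $\mathsf{PoM}=C(z')/C(z)$.

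The answer to our question depends on how $S$ arises. A *selection rule* is a possibly randomized map from $s$ to $S$. It is *blind* if $S$ is independent of $s$. Choosing $S$ at random or by centrality, as in the experiments of [11], is blind. In general, who turns strategic may depend on what people believe. A selection rule only decides *who* lies. The lies themselves are always the equilibrium ones.

We obtain the following results for i.i.d. Gaussian opinions with known mean and variance.

**Perfectly Undetectable Manipulation.** We construct connected, bounded-degree, weighted networks and a local selection rule for which $z'$ has exactly the law of $z$, while $\mathsf{PoM}\ge1+c$ with high probability (Theorem 4.1). Every test then has power equal to its false alarm rate, even if it knows the rule and sees many independent repetitions. The weights are specially tuned, and the absolute constant $c$ is very small.

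**A Tight Rate for Blind Selection.** On every network, the harm done by a blind rule is at most twice the inflation in the sum of squared reports, plus an error that is bounded in probability (Theorem 3.1). When weighted degrees are bounded below, a variance test therefore limits the undetected PoM to $1+O(n^{-1/2})$ for blind rules. It limits it to $O(1)$ for all rules (Corollary 3.2). We prove a matching lower bound for blind rules on unweighted tori (Corollary 3.4).

**Failure of the $t$-Test.** The test of [11] has no such guarantee. On weighted complete graphs its power can tend to zero while the PoM tends to infinity (Proposition 2.3).

### 1.1 Preliminaries and Notations

We divide all costs by $\alpha$ and absorb the factor $(1-\alpha)/\alpha$ into the weights. This changes neither the equilibria nor the PoM. From now on, weights and weighted degrees are measured in these units, so an unweighted graph has all edge weights equal to $(1-\alpha)/\alpha$. If $L$ is the Laplacian, then

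$$B=(I+L)^{-1},\qquad C(x)=2x^TLx+\|x-s\|^2 .$$

Note that $0\prec B\preceq I$. Since $BLB=B-B^2$,

$$C(z')=s'^T(2B-B^2)s'-2s^TBs'+\|s\|^2,\qquad C(z)=s^T(I-B^2)s. \tag{1}$$

We call $\delta=s'-s$ the vector of *lies* and $\Delta=C(z')-C(z)$ the *harm*. By (1),

$$\Delta=2\delta^T(B-B^2)s+\delta^T(2B-B^2)\delta. \tag{2}$$

The opinions $s_i$ are i.i.d. $N(\mu,\sigma^2)$, which is the null model behind the test of [11]. The platform knows the network, $\mu$ and $\sigma$. It observes $z'$ exactly, and hence also $s'=(I+L)z'$. Equilibria commute with affine changes of the opinion scale (Lemma 2.2), so we take $\mu=0$ and $\sigma=1$.

The *visibility* of a selection rule is the total variation distance between the laws of $s'$ and $s$. It equals the largest amount by which the power of a test can exceed its false alarm rate.

We write $P_S$ for the coordinate projection onto $S$, $A_{i\cdot}$ for the $i$-th row of $A$, and $|A|$ for its entrywise absolute value. We often use that $\mathbb E[s^TAs]=\operatorname{tr}A$ and $\operatorname{Var}(s^TAs)\le2\|A\|_F^2$.

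### 1.2 Related Work

**Manipulation of Opinion Dynamics.** The cost function is due to Bindel, Kleinberg and Oren [2]. Manipulation by a single adversary is studied by Gaitonde, Kleinberg and Tardos [8], among others. The closest work is [11], from which we take the game, the PoM and the detection problem. Its PoM bound concerns $S=[n]$ and is not tied to detection, and we do not use it. Its guarantee for recovering $S$ assumes that opinions are an exact linear function of known features. We know of no earlier lower bound for detection in this game.

**Traces of Misreporting.** Ebrahimi and Franceschetti [5] show that strategic reports are stretched away from the consensus in a multiplex DeGroot model with lying costs. Theorem 3.1 is similar in spirit, although our stretching holds only on average. Deviations that preserve the distribution of messages appear in Lin and Liu's model of credible persuasion [13], where they are analyzed through cycles.

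**Covert Communication.** Our two regimes parallel a known phenomenon in information hiding. Imperfectly hidden changes obey a square-root law [1, 6], while perfectly secure steganography [3] can have positive rate [15]. There the sender designs the changes. Here they are dictated by self-interest, and only the identity of the liars can be chosen.

**Tools.** The random walk view of the FJ model is standard; see [9]. Theorem 3.3 uses the second moment method [10], which is applied to independent mixtures with inflated variance in [4]. Our main construction uses the invariant densities of Lasota and Yorke [12], together with the standard device of spreading an invariant measure along the excursions of a return map.

## 2 Equilibrium Misreports

A *directed Laplacian* is a matrix with $(\hat Lx)_i=\sum_{j\ne i}\hat w_{ij}(x_i-x_j)$, where the weights $\hat w_{ij}\ge0$ need not be symmetric. Its *walk*, when at node $i$, stops with probability $1/(1+\hat L_{ii})$ and moves to $j$ with probability $\hat w_{ij}/(1+\hat L_{ii})$. Let $\hat\eta_{ij}$ be the probability that the walk started at $j$ ever visits $i$. All proofs are in Appendix A.

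**Lemma 2.1.** *The matrix $\hat B=(I+\hat L)^{-1}$ exists and is row-stochastic, and $\hat B_{ii}\ge1/(1+\hat L_{ii})$. For $j\ne i$ we have $\hat\eta_{ij}=\hat B_{ji}/\hat B_{ii}<1$ and*

$$\hat B_{i\cdot}-\hat B_{j\cdot}=(1-\hat\eta_{ij})(\hat B_{i\cdot}-\nu_{ij}),$$

*where $\nu_{ij}$ is a probability vector whose $i$-th entry is zero.*

Let $\eta_{ij}=B_{ji}/B_{ii}$ be these probabilities for $L$ itself. Let $F$ be the directed Laplacian with weights $w_{ij}\eta_{ij}$, and put

$$H=FB.$$

The next lemma is a convenient form of the first-order conditions in [11, Theorem 2.2].

**Lemma 2.2.** *For every $S$ and $s$ there is a unique pure Nash equilibrium, characterized by $\delta=P_SHs'$. Thus $s'=M_Ss$ with $M_S=(I-P_SH)^{-1}$. Moreover, $H\mathbf 1=0$.*

Call a connected network *arc-transitive* if its edges have equal weights and its automorphisms act transitively on ordered pairs of adjacent nodes. In that case $\eta_{ij}$ has the same value $h<1$ on every edge, and

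$$H=hLB=h(I-B). \tag{3}$$

Such networks already show that the mean of the reports is the wrong statistic.

**Proposition 2.3.** *On the complete graph with $n\ge2$ nodes and edge weight $w$, let $S=[n]$. As $w\to\infty$, the PoM tends to infinity for every nonconstant $s$. At the same time, the rejection probability of the two-sided $t$-test, at any fixed level in $(0,1)$, tends to zero.*

## 3 Detection under Blind Selection

We first show that blind manipulation cannot raise the cost without raising the spread of the reports. The constants do not depend on the network or on $|S|$.

**Theorem 3.1 (Harm forces variance).** *For every network, every blind rule and every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*

$$C(z')-C(z)\le2\left(\|s'\|^2-\|s\|^2\right)+256\,\varepsilon^{-3}.$$

The platform does not see $\|s\|^2$, but this quantity is concentrated around $n$. This suggests the following test.

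> **Algorithm 1 (Variance test at level $\varepsilon$).** Compute $s'=(I+L)z'$ and set $r=\sqrt{2n/\varepsilon}$. Raise an alarm if $\|s'\|^2>n+r$.

**Corollary 3.2.** *Algorithm 1 has false alarm rate at most $\varepsilon$. Suppose that every weighted degree is at least $\kappa>0$. Put $\beta=\kappa/(1+2\kappa)$ and assume $\beta n>r$.*

*(a) For every blind rule,*
$$\Pr\left[\text{no alarm and }\mathsf{PoM}>1+\frac{4r+256\,\varepsilon^{-3}}{\beta n-r}\right]\le3\varepsilon .$$

*(b) For every selection rule,*
$$\Pr\left[\text{no alarm and }\mathsf{PoM}>\frac{4(n+r)}{\beta n-r}\right]\le2\varepsilon .$$

For fixed $\kappa$ and $\varepsilon$, the two thresholds are $1+O(n^{-1/2})$ and $O(1)$. To show that the first is optimal, we bound the visibility of a random strategic set.

**Theorem 3.3 (Hiding a random set).** *Suppose that all row and column sums of $|H|$ are at most $\theta\le1/10$. Place each agent in $S$ independently with probability $p$. Then the visibility is at most*

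$$\tfrac12\sqrt{\exp(56\,p^2\theta^2n)-1}.$$

**Corollary 3.4.** *Fix $\alpha\in(0,1)$, and choose $S$ as in Theorem 3.3. There are constants $c_\alpha,C_\alpha>0$ and an absolute constant $D$ such that the following hold.*

*(a) Fix $\varepsilon\in(0,1)$. On the unweighted torus $\mathbb Z_m^D$, take $p=\varepsilon/\sqrt n$. For large $m$ the visibility is at most $\varepsilon$. With probability tending to one, $\mathsf{PoM}\ge1+c_\alpha\varepsilon/\sqrt n$.*

*(b) On the unweighted point–line incidence graph of the projective plane over $\mathbb F_q$, for large $q$, the visibility is at most $C_\alpha p$ for every $p$.*

Part (a) matches Corollary 3.2(a). Part (b) shows that on some networks even a small constant fraction of blindly chosen liars is nearly invisible. This is why we state guarantees in terms of harm rather than in terms of $|S|$.

## 4 Perfectly Undetectable Manipulation

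We now let $S$ depend on the opinions. On arc-transitive networks this does not make perfect hiding possible. There $H$ is symmetric and $H\preceq I$ by (3), and $\delta^THs'=\|\delta\|^2$ by Lemma 2.2. Hence, for every $S$ and $s$,

$$s'^THs'-s^THs=2\|\delta\|^2-\delta^TH\delta\ge\|\delta\|^2 .$$

So $s'$ and $s$ can have the same law only if nobody lies. Our main theorem shows that other networks behave differently.

**Theorem 4.1 (Main theorem).** *There are absolute constants $K\in\mathbb N$ and $c>0$ with the following property. Let $G_0$ be any network with $m$ nodes. One can attach to each node of $G_0$ its own group of $K$ new nodes, using edges with weights in $[c,1/c]$, so that the resulting network on $n=(K+1)m$ nodes has a selection rule for which:*

1. *$s'$ has exactly the same law as $s$, so the visibility is zero;*
2. *with probability $1-O(1/n)$, at least $cn$ agents misreport and $\mathsf{PoM}\ge1+c$.*

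*The rule selects at most one agent per group, using only that group's opinions and independent randomness.*

If $G_0$ is a path with unit weights, the network is connected, has bounded degree, and has weighted degrees at least $c$. Corollary 3.2 then applies to it. Thus part (a) of that corollary fails for every test once blindness is dropped. Likewise, for $\kappa\le c$, no test improves the $O(1)$ in part (b) to $1+o(1)$.

The construction uses two agents who react to each other in opposite ways. When the opinion of agent 2 rises, agent 1 shifts her report up. When the opinion of agent 1 rises, agent 2 shifts her report down. Their lies can therefore carry probability mass around a loop.

Closing the loop exactly is the main difficulty. The lies are discrete jumps, and each one expands volume in opinion space, so the mass must be folded back onto itself. The following conditions reduce this task to finding an invariant density for an expanding map of an interval.

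**Definition 4.2 (Rotor).** For positive integers $k_1,k_2$, let

$$h_1=1-(9/10)^{1/k_1},\qquad h_2=1-(2/3)^{1/k_2}.$$

A *rotor of type $(k_1,k_2)$* is a set $\Gamma$ of agents with two distinguished members, called *hubs* and labeled $1$ and $2$, such that

$$H_{11}=h_1,\qquad H_{22}=h_2,\qquad H_{12}H_{21}=-35\,h_1h_2,$$

and $H_{1j}=H_{2j}=0$ for all $j\notin\Gamma$.

Suppose that hub $i$ is the only strategic member of a rotor. By Lemma 2.2, her lie is

$$\delta_i=(Hs)_i/(1-h_i). \tag{4}$$

It depends only on $s_\Gamma$, no matter who is strategic outside $\Gamma$.

**Proposition 4.3 (Rotors hide lies).** *Let $\Gamma$ be a rotor whose hubs have weighted degree at most $\Lambda$. There is a randomized rule that reads $s_\Gamma$ and selects at most one hub, such that $s'_\Gamma$ has the same law as $s_\Gamma$. Both $\Pr[\delta_\Gamma\ne0]$ and $\mathbb E\|\delta_\Gamma\|^2$ are at least a positive constant that depends only on the type, $|\Gamma|$ and $\Lambda$.*

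**Proposition 4.4 (Rotors exist).** *There are absolute constants $K,k_1,k_2$ and $c_0>0$ with the following property. To each node $v$ of any network one can attach a group $\Gamma_v$ of $K$ new nodes, so that every $\Gamma_v$ is a rotor of type $(k_1,k_2)$ in the resulting network. Every member of $\Gamma_v$ is adjacent to $v$. Each new edge lies within a set $\Gamma_v\cup\{v\}$ and has weight in $[c_0,1/c_0]$.*

## 5 Managerial Insights and Discussion

### 5.1 Platform Governance

**Monitor the Spread.** In the Gaussian model, with degrees bounded below, passing the variance test limits the harm. Passing the $t$-test does not. The variance test needs one multiplication by the Laplacian, but it also needs an accurate value of $\sigma$.

**State the Threat Model.** A passed test certifies vanishing harm per user only under an assumption on the network or on who becomes strategic. On the networks of Theorem 4.1, no amount of independent repetition helps. The platform needs information beyond the expressed opinions.

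### 5.2 Conclusion

For Gaussian opinions, a common susceptibility and weighted degrees bounded below by a small constant, the worst undetected Price of Misreporting is $1+\Theta(n^{-1/2})$ under blind selection and $1+\Theta(1)$ in general. We have not determined the best constant in the second statement. Our rotors also rely on exact relations among the weights. It remains open whether perfectly undetectable manipulation occurs for an open set of weights, or on unweighted graphs.

## A Proofs

### Proof of Lemma 2.1

Consider the matrix whose $(j,k)$ entry is the probability that the walk started at $j$ stops at $k$. Conditioning on the first step shows that it is the inverse of $I+\hat L$. So $\hat B$ exists and is row-stochastic. The walk may stop at once, which gives $\hat B_{ii}\ge1/(1+\hat L_{ii})$ and $\hat\eta_{ij}<1$.

Let $\nu_{ij}$ be the law of the stopping place of the walk from $j$, conditioned on never visiting $i$. By the Markov property,

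$$\hat B_{j\cdot}=\hat\eta_{ij}\hat B_{i\cdot}+(1-\hat\eta_{ij})\nu_{ij}.$$

This is the claimed identity, and its $i$-th coordinate gives $\hat\eta_{ij}=\hat B_{ji}/\hat B_{ii}$. ∎

### Proof of Lemma 2.2

If $i\in S$ raises her report by $t$, then each $z'_j$ rises by $tB_{ii}\eta_{ij}$, where $\eta_{ii}=1$. Her cost is a strictly convex quadratic in $t$. So she is best-responding exactly when

$$\sum_jw_{ij}(1-\eta_{ij})(z'_i-z'_j)+z'_i-s_i=0 .$$

For $i\notin S$, the condition $s'_i=s_i$ is the same equation without the factors $1-\eta_{ij}$. Together these conditions read

$$(I+L-P_SF)z'=s. \tag{5}$$

Since $L-P_SF$ is a directed Laplacian, (5) has a unique solution by Lemma 2.1. Substituting $z'=Bs'$ gives $(I-P_SH)s'=s$. Finally, $H\mathbf 1=F\mathbf 1=0$. ∎

### Proof of Proposition 2.3

Here $B=(I+w\mathbf 1\mathbf 1^T)/(1+nw)$, so $h=w/(1+w)$. Write $s=\bar s\mathbf 1+u$ with $u\perp\mathbf 1$, and let $\lambda=1+nw/(1+w)\le n+1$. By (5),

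$$z'=\bar s\mathbf 1+\frac u\lambda,\qquad s'=\bar s\mathbf 1+\frac{1+nw}{\lambda}\,u .$$

The sample mean is unchanged, and the sample standard deviation is multiplied by $(1+nw)/\lambda\to\infty$. So the $t$-statistic tends to zero almost surely.

Also, $C(z')\ge2z'^TLz'=2nw\|u\|^2/\lambda^2$, while $C(z)\le\|u\|^2$ by (1). Hence $\mathsf{PoM}\ge2nw/(n+1)^2\to\infty$. ∎

### Proof of Theorem 3.1

Since the rule is blind, we may condition on $S$. Let $\hat L=L-P_SF$, $\hat B=(I+\hat L)^{-1}$ and $R=M_S-I$. By (5), $\delta=Rs$ with $R=P_SF\hat B$.

*Step 1: each row of $R$ is controlled by its diagonal entry.* For $i\in S$, Lemma 2.1 gives

$$R_{i\cdot}=\sum_jw_{ij}\eta_{ij}(1-\hat\eta_{ij})\,(\hat B_{i\cdot}-\nu_{ij}).$$

Put $a_i=\sum_jw_{ij}\eta_{ij}(1-\hat\eta_{ij})\ge0$. Then $R_{ii}=a_i\hat B_{ii}$ and $\|R_{i\cdot}\|_1\le2a_i$. Furthermore,

$$1+\hat L_{ii}=1+\sum_jw_{ij}(1-\eta_{ij})=\frac{((I+L)B)_{ii}}{B_{ii}}=\frac1{B_{ii}},$$

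so $\hat B_{ii}\ge B_{ii}$. Therefore

$$B_{ii}\|R_{i\cdot}\|_1\le2R_{ii}. \tag{6}$$

This also holds for $i\notin S$, where the row is zero.

*Step 2: comparing traces.* Let $N=B-B^2$. Column $i$ of $B$ has entries in $[0,B_{ii}]$. So does column $i$ of $B^2$, because $B$ is row-stochastic. Hence $|N_{ki}|\le B_{ii}$ for all $k$, and (6) gives

$$\operatorname{tr}(RN)\le2\operatorname{tr}R .$$

*Step 3: fluctuations.* We have $2B-B^2\preceq I$ and $\|s'\|^2-\|s\|^2=2\delta^Ts+\|\delta\|^2$. By (2),

$$\Delta-2\left(\|s'\|^2-\|s\|^2\right)\le Q-\|Rs\|^2,\qquad Q=2s^TR^T(N-2I)s .$$

Let $f=\|R\|_F$. We may assume $f>0$. Step 2 and the symmetry of $N$ give $\mathbb EQ\le0$. Since $\|N-2I\|_2\le2$, we also have $\operatorname{Var}Q\le32f^2$. By Chebyshev's inequality, $Q\le8f/\sqrt\varepsilon$ except with probability $\varepsilon/2$.

Let $\lambda_k\ge0$ be the eigenvalues of $R^TR$, which sum to $f^2$. For $t>0$,

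$$\mathbb Ee^{-t\|Rs\|^2}=\prod_k(1+2t\lambda_k)^{-1/2}\le(2tf^2)^{-1/2}.$$

Markov's inequality with $t=8/(\varepsilon f)^2$ gives

$$\Pr\left[\|Rs\|^2\le\varepsilon^2f^2/16\right]\le e^{1/2}\varepsilon/4\le\varepsilon/2 .$$

Outside these two events,

$$Q-\|Rs\|^2\le\frac{8f}{\sqrt\varepsilon}-\frac{\varepsilon^2f^2}{16}\le\frac{256}{\varepsilon^3},$$

where the last step maximizes over $f$. ∎

### Proof of Corollary 3.2

By Chebyshev's inequality, $\big|\|s\|^2-n\big|\le r$ except with probability $\varepsilon$. This bounds the false alarm rate.

Next we bound $C(z)$ from below. Let $x$ be column $i$ of $B$ divided by $B_{ii}$, so that $x_i=1$. Then

$$\frac1{B_{ii}}=x^T(I+L)x\ge1+\sum_{j\ne i}\left[w_{ij}(1-x_j)^2+x_j^2\right]\ge1+\sum_{j\ne i}\frac{w_{ij}}{1+w_{ij}}\ge1+\frac\kappa{1+\kappa}.$$

Hence

$$1-B_{ii}\ge\beta. \tag{7}$$

By (1), $C(z)$ has mean $\operatorname{tr}(I-B^2)\ge\operatorname{tr}(I-B)\ge\beta n$ and variance at most $2n$. So $C(z)\ge\beta n-r$ except with probability $\varepsilon$.

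Suppose that both bounds hold and there is no alarm. Then $\|s'\|^2-\|s\|^2\le2r$, and (a) follows from Theorem 3.1. For (b), equation (1) gives $C(z')\le(\|s'\|+\|s\|)^2\le4(n+r)$. ∎

### Proof of Theorem 3.3

Given $S$, the reports are centered Gaussian with covariance $I+E_S$, where $E_S=R+R^T+RR^T$ and $R=M_S-I$. Define

$$Z=(I-|H|)^{-1}(I-|H|^T)^{-1}-I .$$

This matrix is symmetric and nonnegative. Its row sums are at most $\zeta=(1-\theta)^{-2}-1\le2.5\,\theta\le1/4$.

The Neumann series for $M_S$ gives $|E_S|\le Z$ entrywise, so $\|E_S\|_2\le1/4$. The rows of $R$ outside $S$ vanish, so $(E_S)_{ij}=0$ unless $i\in S$ or $j\in S$. Thus we also have $|E_S|\le P_SZ+ZP_S$ entrywise.

Let $\ell_S$ be the likelihood ratio of $N(0,I+E_S)$ to $N(0,I)$. For any two sets $S$ and $T$, Gaussian integration gives $\mathbb E[\ell_S(s)\ell_T(s)]=\det(I-E_SE_T)^{-1/2}$. The logarithm of this quantity is

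$$\sum_{k\ge1}\frac{\operatorname{tr}\big((E_SE_T)^k\big)}{2k}\le\sum_{k\ge1}\frac1{2k}\operatorname{tr}\left[(P_SZ+ZP_S)(P_TZ+ZP_T)Z^{2k-2}\right].$$

Each trace on the right is a sum of four terms of the form

$$\sum_{i\in S,\,j\in T}(Z^a)_{ij}(Z^{2k-a})_{ij},\qquad a\in\{0,1,2\}.$$

Moreover, $\sum_j(Z^a)_{ij}(Z^{2k-a})_{ij}=(Z^{2k})_{ii}\le\zeta^{2k}$. The logarithm is therefore at most $\sum_{i\in S,j\in T}A_{ij}$, where $A$ is a fixed symmetric nonnegative matrix whose row sums are at most

$$\xi=\frac{2\zeta^2}{1-\zeta^2}\le14\,\theta^2 .$$

Now let $S$ and $T$ be independent copies of the random set. Average first over $S$ and then over $T$, using $e^x\le1+2x$ on $[0,1]$. The $\chi^2$-divergence of the law of $s'$ from that of $s$ satisfies

$$1+\chi^2\le\mathbb E\exp\Big(\sum_{i\in S,j\in T}A_{ij}\Big)\le\mathbb E\exp(2p\xi|T|)\le\exp(4p^2\xi n).$$

Total variation distance is at most $\frac12\sqrt{\chi^2}$, which proves the claim. ∎

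### Proof of Corollary 3.4

Both graphs are arc-transitive, so by (3) the row and column sums of $|H|$ are at most $2h$. Let $w=(1-\alpha)/\alpha$ be the edge weight and $\kappa$ the weighted degree. The walk of $L$ is a simple random walk that makes at least $t$ steps with probability $(\kappa/(1+\kappa))^t$.

*(a)* The return probability of simple random walk on $\mathbb Z^D$ tends to zero as $D\to\infty$ [14]. Fix $D$ for which it is less than $1/20$. Lifting the walk from the torus to $\mathbb Z^D$ shows that $h$ exceeds this probability by at most $(\kappa/(1+\kappa))^{m-1}$. So $h\le1/20$ for large $m$. Theorem 3.3 then bounds the visibility by $\frac12(e^{0.56\varepsilon^2}-1)^{1/2}\le\varepsilon$.

To bound the harm, let $V=I-B\succeq0$. Then

$$R=M_S-I=UV,\qquad U=\sum_{k\ge1}h^k(P_SVP_S)^{k-1}P_S\succeq hP_S .$$

Using (2), the bound $B\succeq I/(1+2\kappa)$, and $(V^2)_{ii}\ge V_{ii}^2\ge\beta^2$ from (7), we get

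$$\mathbb E[\Delta\mid S]\ge2\operatorname{tr}(UBV^2)\ge2h\operatorname{tr}(P_SBV^2)\ge\frac{2h\beta^2}{1+2\kappa}\,|S| .$$

Since $h\ge w/(1+\kappa)$, the coefficient of $|S|$ is bounded below by a positive function of $\alpha$.

Given $S$, the harm is the quadratic form of the matrix $R^T\big(2BV+(2B-B^2)R\big)$. This matrix has rank at most $|S|$. Its norm is at most $1$, because $\|R\|_2\le h/(1-h)\le1/19$. So $\operatorname{Var}(\Delta\mid S)\le2|S|$.

With probability tending to one, $|S|\ge\varepsilon\sqrt n/2$, the harm is at least half of its conditional mean, and $C(z)\le\|s\|^2\le2n$. This proves (a).

*(b)* The graph is bipartite of degree $d=q+1$, and $n\le2d^2$. Two distinct nodes on the same side have exactly one common neighbor. So any two nodes are joined by at most $2d$ walks of length three. It follows that all $t$-step transition probabilities of the simple random walk with $t\ge3$ are at most $2/d^2$.

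A walk started at a neighbor of $i$ cannot be at $i$ after two steps, and its expected number of steps is $\kappa=wd$. Hence

$$h\le\frac1d+\frac{2\kappa}{d^2}=\frac{1+2w}{d}.$$

For large $q$, Theorem 3.3 applies with $\theta=2h$, and $\theta^2n\le8(1+2w)^2$. This proves (b). ∎

### Proof of Proposition 4.3

We use the following special case of a published theorem.

**Theorem A.1 (Lasota and Yorke [12]).** *Let $g$ map a bounded interval into itself. Suppose that $g$ is piecewise affine with finitely many pieces, all of slope greater than $1$. Then $g$ preserves a probability measure whose density has bounded variation, and in particular is bounded.*

*Step 1: coordinates.* The $2\times2$ hub block of $H$ has determinant $36h_1h_2\ne0$. So, given the other opinions in $\Gamma$, there is a unique pair $(s_1^*,s_2^*)$ of hub opinions at which $(Hs)_1=(Hs)_2=0$. This pair is linear in the other opinions. Put

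$$x_1=-\frac{H_{21}}{h_2}(s_1-s_1^*),\qquad x_2=s_2-s_2^* .$$

Then

$$-\frac{H_{21}}{h_2}(Hs)_1=h_1(x_1+35x_2),\qquad(Hs)_2=h_2(x_2-x_1).$$

By (4), a lie by hub $i$ acts on $x$ as an invertible linear map $T_i$:

- $T_1$ fixes $x_2$ and multiplies $x_1+35x_2$ by $1/(1-h_1)$.
- $T_2$ fixes $x_1$ and multiplies $x_2-x_1$ by $1/(1-h_2)$.

Let $X=T_1^{k_1}$ and $Y=T_2^{k_2}$. By the choice of $h_1$ and $h_2$, and direct multiplication,

$$X=\begin{pmatrix}10/9&35/9\\0&1\end{pmatrix},\qquad Y=\begin{pmatrix}1&0\\-1/2&3/2\end{pmatrix},\qquad YXY^2=\begin{pmatrix}-15/4&35/4\\0&-1\end{pmatrix}.$$

*Step 2: a return map.* For $x_2\ne0$, let $t=35+x_1/x_2$. In the coordinates $(t,x_2)$,

$$X:(t,x_2)\mapsto\left(\tfrac{10}9t,\;x_2\right),\qquad YXY^2:(t,x_2)\mapsto\left(\tfrac{15}4(t-28),\;-x_2\right).$$

Let $J=[30,100/3)$, whose endpoints have ratio $10/9$. For $t\in J$ we have $\frac{15}4(t-28)\in[7.5,20)$. Since $(10/9)^{14}>4$, there is a unique $j(t)\in\{1,\dots,14\}$ with

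$$g(t):=\left(\tfrac{10}9\right)^{j(t)}\cdot\tfrac{15}4(t-28)\in J .$$

By Theorem A.1, $g$ has a bounded invariant density. Draw $t$ from this density, and independently draw $x_2$ uniformly from $[-2,-1]\cup[1,2]$. The resulting point $x^{(0)}\in\mathbb R^2$ has a bounded density with bounded support. The point $X^{j(t)}YXY^2x^{(0)}$ has coordinates $(g(t),-x_2)$, so it has the same law as $x^{(0)}$.

*Step 3: a balanced flow of single lies.* Expand $X^{j(t)}YXY^2$ as a product of $\ell\le15k_1+3k_2$ factors $T_1$ and $T_2$. Applying them one at a time gives points $x^{(0)},x^{(1)},\dots,x^{(\ell)}$. For $i=1,2$, define a measure on $\mathbb R^2$ by

$$\mu_i(A)=\mathbb E\,\#\{a<\ell:\ x^{(a)}\in A\text{ and the next factor applied is }T_i\}.$$

Only finitely many invertible linear maps occur. So $\mu_i$ has a bounded, nonzero density $f_i$ with bounded support, and $f_i$ depends only on the type of the rotor.

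The measure $\mu_1+\mu_2$ counts $x^{(0)},\dots,x^{(\ell-1)}$. The measure $(T_1)_*\mu_1+(T_2)_*\mu_2$ counts $x^{(1)},\dots,x^{(\ell)}$. Since $x^{(\ell)}$ and $x^{(0)}$ have the same law,

$$(T_1)_*\mu_1+(T_2)_*\mu_2=\mu_1+\mu_2. \tag{8}$$

*Step 4: the selection rule.* Let $\varphi$ be the standard Gaussian density on $\mathbb R^\Gamma$, and set

$$q_i(s_\Gamma)=\varepsilon_0\,f_i(x)\cdot\mathbb 1\big[\,|s_j|\le1\text{ for all }j\in\Gamma\setminus\{1,2\}\,\big].$$

These functions are bounded and have bounded support. So $q_1+q_2\le\varphi$ for small enough $\varepsilon_0>0$. Given $s_\Gamma$, select hub $i$ with probability $q_i(s_\Gamma)/\varphi(s_\Gamma)$, and select nobody with the remaining probability.

The event that nobody is selected contributes density $\varphi-q_1-q_2$ to the law of $s'_\Gamma$. A lie leaves the non-hub coordinates unchanged. Applying (8) for each value of those coordinates shows that the other two events together contribute density $q_1+q_2$. So $s'_\Gamma$ has density $\varphi$.

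*Step 5: uniform constants.* The entries of $B$ lie in $[0,1]$, so the hub rows of $H$ have entries of absolute value at most $\Lambda$. It follows that $|H_{21}|\ge35h_1h_2/\Lambda$. Hence the linear change of coordinates $s_\Gamma\mapsto(x,s_{\Gamma\setminus\{1,2\}})$ and its inverse have norms bounded in terms of the type, $|\Gamma|$ and $\Lambda$. We can therefore choose $\varepsilon_0$ in terms of these quantities alone.

When hub 2 is selected, her lie is $h_2(x_2-x_1)/(1-h_2)$, which is nonzero almost everywhere. Integrating against $q_2$ gives both lower bounds. ∎

### Proof of Proposition 4.4

We first build an isolated rotor, and then attach copies of it to the given network.

*Step 1: double stars.* Join hubs $1$ and $2$ by an edge of weight $W$, and give each hub some leaves. To a leaf with edge weight $w$ associate the number $u=w/(1+w)$, which can take any value in $(0,1)$. Summing over the leaves of hub $i$, put

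$$\gamma_i=1+\sum u,\qquad\rho_i=\sum u^2 .$$

Also put $a=W/(W+\gamma_2)$ and $b=W/(W+\gamma_1)$.

In column 1 or 2 of $B$, the entry at a leaf is $u$ times the entry at its hub. Eliminating the leaves shows that the hub block of $B$ is

$$\begin{pmatrix}W+\gamma_1&-W\\-W&W+\gamma_2\end{pmatrix}^{-1}=\frac1{W(1-ab)}\begin{pmatrix}b&ab\\ab&a\end{pmatrix}.$$

So $\eta_{12}=a$ and $\eta_{21}=b$, while $\eta_{ij}=u$ for a leaf $j$ of hub $i$. If $y$ is column 1 or 2 of $B$, then

$$(Fy)_1=\rho_1y_1+Wa(y_1-y_2),\qquad(Fy)_2=\rho_2y_2+Wb(y_2-y_1).$$

Substituting the two columns gives

$$\begin{aligned}H_{11}&=\frac{b\,(\rho_1/W+a(1-a))}{1-ab},&\qquad H_{12}&=a(H_{11}-a),\\ H_{22}&=\frac{a\,(\rho_2/W+b(1-b))}{1-ab},&H_{21}&=b(H_{22}-b).\end{aligned} \tag{9}$$

*Step 2: solving for the parameters.* We want $(H_{11},H_{22},H_{12}H_{21})$ to equal a prescribed triple $(\pi_1,\pi_2,\pi_3)$. Fix $b=0.99$, and let $a$ be the smaller root of

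$$ab(\pi_1-a)(b-\pi_2)=-\pi_3 .$$

By (9), it suffices to arrange $\gamma_i=W\bar\gamma_i$ and $\rho_i=W\bar\rho_i$, where

$$\begin{aligned}\bar\gamma_1&=1/b-1,&\qquad\bar\rho_1&=\pi_1(1/b-a)-a(1-a),\\ \bar\gamma_2&=1/a-1,&\bar\rho_2&=\pi_2(1/a-b)-b(1-b).\end{aligned}$$

Consider the triple $(h_1,h_2,-35h_1h_2)$ with $k_1=11$, so that $h_1\le\ln(10/9)/11<0.01$. Let $k_2\to\infty$, so that $h_2\to0$. Then $a$ is eventually real and positive, $a\to0$, and $h_2/a\to b^2/35$. Consequently,

$$\bar\rho_1\to\frac{h_1}b<\frac{0.01}b=\bar\gamma_1,\qquad\bar\rho_2\to b\left(\frac b{35}-0.01\right)>0,\qquad\bar\gamma_2\to\infty .$$

Fix $k_2$ so large that $0<a<h_1/2$ and $0<\bar\rho_i<\bar\gamma_i$ for $i=1,2$.

It remains to choose leaves for hub $i$ with

$$\sum u=\Sigma_1:=W\bar\gamma_i-1,\qquad\sum u^2=\Sigma_2:=W\bar\rho_i .$$

Let $n_i$ be the least even integer greater than $\Sigma_1^2/\Sigma_2$. Use $n_i/2$ leaves with each of the two values

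$$u=\frac{\Sigma_1}{n_i}\pm\sqrt{\frac{\Sigma_2}{n_i}-\frac{\Sigma_1^2}{n_i^2}} .$$

These have the required sums. As $W\to\infty$, both values tend to $\bar\rho_i/\bar\gamma_i\in(0,1)$. Fix $W$ so large that they lie in $(0,1)$ for both hubs, and let $K=2+n_1+n_2$.

All the inequalities used are strict. So, with $W,n_1,n_2$ now fixed, the same formulas realize every triple near $(h_1,h_2,-35h_1h_2)$, with positive weights that depend continuously on the triple. We write $L^0,B^0,H^0$ for the matrices of this isolated double star.

*Step 3: attaching the double stars.* Let $\pi^*=(h_1,h_2,-35h_1h_2,0,0)$. For $\pi\in\mathbb R^5$ near $\pi^*$, take the double star that realizes $(\pi_1,\pi_2,\pi_3)$. Define a vector $\omega$ on its nodes by setting $\omega_j=1$ on the leaves and requiring

$$(H^0\omega)_1=\pi_4,\qquad(H^0\omega)_2=\pi_5 .$$

The hub block of $H^0$ is invertible and $H^0\mathbf 1=0$. So $\omega$ is well defined, is continuous in $\pi$, and equals $\mathbf 1$ at $\pi^*$. Fix a small closed cube $\Pi$ centered at $\pi^*$ on which the construction is defined and $\omega>0$.

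For each node $v$ of the given network, choose $\pi_v\in\Pi$ and let $\Gamma_v$ be a copy of the corresponding double star. Join $v$ to each $j\in\Gamma_v$ by an edge of weight $\tau\omega_j$, where $\tau>0$ is small. From now on $L,B,F,H$ refer to the whole network. All constants in $O(\cdot)$ below are independent of the given network and of the parameters in $\Pi$.

Fix $\Gamma=\Gamma_v$. The principal submatrix of $I+L$ on $\Gamma$ is $A=I+L^0+\tau\operatorname{diag}(\omega)$. Define $\psi$ on $\Gamma\cup\{v\}$ by $\psi_v=1$ and

$$\psi_\Gamma=\tau A^{-1}\omega=\tau B^0\omega+O(\tau^2).$$

Let $e_j$ be the $j$-th basis vector. The rows of $(I+L)Be_j=e_j$ indexed by $\Gamma$ give, for every node $j$,

$$(Be_j)_\Gamma=A^{-1}(e_j)_\Gamma+B_{vj}\,\psi_\Gamma. \tag{10}$$

If $j\notin\Gamma$, then column $j$ of $B$ agrees with $B_{vj}\psi$ on $\Gamma\cup\{v\}$. This set contains all neighbors of the hubs. So for each hub $i$,

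$$H_{ij}=B_{vj}\,(F\psi)_i\qquad\text{for all }j\notin\Gamma. \tag{11}$$

Thus two scalar conditions, $(F\psi)_1=(F\psi)_2=0$, make the hub rows vanish outside $\Gamma$.

Applying (10) to column $v$, and using symmetry and $B_{vv}\le1$, we get $B_{vj}=B_{vv}\psi_j=O(\tau)$ for $j\in\Gamma$. Then (10) shows that the $\Gamma$ block of $B$ is $B^0+O(\tau)$. Hence, for a hub $i$, the numbers $\eta_{ij}$ and $H_{ij}$ with $j\in\Gamma$ are within $O(\tau)$ of their values in the isolated double star. Also $\eta_{iv}=O(\tau)$, so the edge $iv$ contributes $O(\tau^2)$ to $(F\psi)_i$. Therefore

$$(F\psi)_i=\tau(H^0\omega)_i+O(\tau^2).$$

Altogether,

$$\Psi_v:=\left(H_{11},\;H_{22},\;H_{12}H_{21},\;\frac{(F\psi)_1}\tau,\;\frac{(F\psi)_2}\tau\right)=\pi_v+O(\tau).$$

*Step 4: exact tuning.* Fix an absolute constant $\tau>0$ so small that every coordinate of this error is at most half the side length of $\Pi$. If the given network has $m$ nodes, then

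$$(\pi_v)_v\mapsto(\pi^*+\pi_v-\Psi_v)_v$$

is a continuous map from $\Pi^m$ to itself. By Brouwer's theorem it has a fixed point, at which $\Psi_v=\pi^*$ for all $v$. By (11), every $\Gamma_v$ is then a rotor of type $(k_1,k_2)$. The bounds on the weights follow from the compactness of $\Pi$. ∎

### Proof of Theorem 4.1

Take the network of Proposition 4.4. Its hubs have weighted degree at most $\Lambda=K/c_0$. Apply the rule of Proposition 4.3 in every rotor with independent randomness, and select no node of $G_0$.

By (4), the reports in a rotor depend only on that rotor's opinions and randomness. So the reports of different rotors are independent of one another and of the opinions on $G_0$. Each rotor's reports are standard Gaussian. Hence $s'\sim N(0,I)$, which proves part 1.

For part 2, use (1) and the equality of laws:

$$\mathbb E\Delta=\mathbb E\left[2s^TBs-2s^TBs'\right]=\mathbb E\left[s^TBs+s'^TBs'-2s^TBs'\right]=\mathbb E\left[\delta^TB\delta\right].$$

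No two liars are adjacent, so $\delta^T(I+L)\delta\le(1+\Lambda)\|\delta\|^2$. By the Cauchy–Schwarz inequality, $\|\delta\|^4\le(\delta^TB\delta)\,(\delta^T(I+L)\delta)$. Together with Proposition 4.3, this gives

$$\mathbb E\Delta\ge\frac{\mathbb E\|\delta\|^2}{1+\Lambda}=\Omega(n).$$

It remains to show concentration. By (1), $\Delta=y^TAy$, where $y=(s,s')\in\mathbb R^{2n}$ and $A$ is symmetric with $\|A\|_2=O(1)$. Split $y$ into blocks $y_a$, one for each rotor and one for each node of $G_0$. These blocks are independent and centered, have bounded size, and have standard normal coordinates.

The terms $y_a^TA_{ab}y_b$ belonging to different unordered pairs $\{a,b\}$, including those with $a=b$, are therefore uncorrelated. Each has variance $O(\|A_{ab}\|_F^2)$. Hence $\operatorname{Var}\Delta=O(\|A\|_F^2)=O(n)$.

The number of liars is a sum of independent indicators with total mean $\Omega(n)$. By Chebyshev's inequality, with probability $1-O(1/n)$ there are $\Omega(n)$ liars, $\Delta\ge\frac12\mathbb E\Delta$, and $C(z)\le\|s\|^2\le2n$. All implied constants are absolute, so part 2 holds for a small enough absolute constant $c\le c_0$. ∎
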